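\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\TK}{\mathcal{T}_{\K}}
\newcommand{\NK}{\mathcal{N}_{\K}}
\newcommand{\CK}{\mathcal{C}_{\K}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\diag}{diag}

\title{First-Order Equivalent Conic Reduction via One Newton Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation through a conic program needs the derivative of its solution
with respect to the data. Yang, Magoon, Watts and Kovalsky showed that, under
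standard regularity assumptions, an explicit equality-constrained quadratic
program has the same solution and the same derivative. We give a short,
elementary proof of their theorem. The conic solution is a zero of one smooth
map, and the quadratic program performs a Newton step for that map, up to an
error that does not affect derivatives. All the cone geometry we need comes
from one curve. The only tools are the implicit function theorem, Taylor's
formula and basic convexity. The proof also establishes existence, uniqueness
and differentiability of both solution maps, which the original argument takes
as given.
\end{abstract}

\section{Introduction}

A model that contains an optimization layer is trained by differentiating the
layer's minimizer with respect to its parameters \citep{amos,agrawal}. For conic
constraints this is delicate, since the minimizer often lies where the boundary
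of the cone is both curved and nonsmooth.

The dOPT method of \citet{dopt} replaces the conic program by an
equality-constrained quadratic program (QP). Their main result, Theorem~4.1,
says that the two problems agree to first order at a reference parameter. Their
proof imports descriptions of active faces, normal cones and tangent cones,
differentiates the optimality conditions of each problem, and matches the
results term by term. It works along a primal--dual branch that is taken to be
differentiable, and it asserts that the reduced optimality system is uniquely
solvable. Both facts are left to general sensitivity theory.

We prove the theorem, together with these two facts, without that theory.
The proof rests on three observations.
\begin{itemize}
\item \textbf{One curve supplies the geometry.} Its velocity identifies the
tangent and normal cones. Its acceleration gives one point of the second-order
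tangent set. One point is enough, because we only need a lower bound on the
support function of that set.
\item \textbf{The perturbed solution can be constructed and then checked.} We
solve a smooth equation $F(w,\theta)=0$, and a Taylor expansion along a segment
shows that the result is the only minimizer. Arbitrary nearby KKT points never
have to be analyzed.
\item \textbf{The QP is a Newton step for $F$.} Its solution has a closed form
from which first-order agreement can be read off. There is no second optimality
system to differentiate and compare.
\end{itemize}

\section{Related Work}

The theorem, the reduced QP, and the construction of its matrices from a
reduction map are due to \citet{dopt}. Earlier equality-constrained surrogates
include those of \citet{dqp} for QPs and \citet{ffo} for smooth inequality
constraints. The proof in \citet{dopt} uses an active-face lemma of
\citet{ding}, a normal-cone formula from \citet{yin}, and a tangent-cone formula
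under metric subregularity from \citet{liu}.

Differentiability of the solution under these assumptions is known.
\citet{fiacco} proved it for nonlinear programs by applying the implicit
function theorem and then verifying optimality, and we follow that pattern.
Reduction to the vertex of a cone was developed by \citet{robinson} and
\citet{bs}. Its use with strict complementarity, to pass to smooth equations, is
also classical; see \citet{shapiro}, and \citet{yin} for persistence of the
assumptions under perturbation. \citet{lewis} and \citet{hang} obtain related
smoothness results through partial smoothness and strict
proto-differentiability. The usual reduction argument transfers the hypotheses
by chain rules for normal cones and second-order tangent sets, which rest on
metric regularity \citep[Chapter~3]{bs}. Lemma~\ref{lem:curve} lets us skip
those rules. Its curve adapts the textbook construction of feasible arcs under
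linear independence \citep[Lemma~12.2]{nw}.

That one Newton step predicts a perturbed solution to first order is familiar
from path following \citep{trandinh} and from one-step differentiation
\citep{bolte}. We claim none of these devices as new. Our contribution is to
recognize the dOPT problem as such a step and to obtain from this a complete
elementary proof.

\section{Preliminaries}

We use the setting of \citet{dopt}. For a parameter $\theta\in\R^k$, consider
\begin{equation}
\min_{z\in\R^n}\ f_\theta(z)\quad\text{s.t.}\quad
G_\theta(z)\in\K,\qquad h_\theta(z)=0,
\tag{P1}\label{P1}
\end{equation}
where $\K\subseteq\R^m$ is a closed convex cone and $h_\theta$ takes values in
$\R^l$. The functions $f,G,h$ and their $z$-Jacobians are $C^1$ in $(z,\theta)$.
For each $\theta$, the function $f_\theta$ and the set $G_\theta^{-1}(\K)$ are
convex, and $h_\theta$ is affine.

\subsection{Cone Geometry and the KKT Conditions}

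The dual of a cone $E$ is
$E^*=\{\mu:\mu^Tv\ge0\text{ for all }v\in E\}$. The tangent and normal cones at
$y\in\K$ are
\[
\TK(y)=\operatorname{cl}\{\alpha(x-y):\alpha\ge0,\ x\in\K\},\qquad
\NK(y)=-\TK(y)^*=-(\K^*\cap y^\perp).
\]
Let $\Lag_\theta(z,\mu,\nu)=f_\theta(z)-\mu^TG_\theta(z)-\nu^Th_\theta(z)$. A
\emph{primal--dual solution} is a minimizer $z$ with multipliers satisfying
\[
\nabla_z\Lag_\theta(z,\mu,\nu)=0,\qquad \mu\in-\NK(G_\theta(z)).
\]
Multipliers of the reduced problem will follow the same sign convention.

\subsection{Regularity Assumptions and Notation}\label{sec:assumptions}

Fix a primal--dual solution $(z^*,\mu^*,\nu^*)$ at $\theta_0$. Put
$y^*=G_{\theta_0}(z^*)$, and let $\CK(y^*)=\TK(y^*)\cap\mu^{*\perp}$ be the
\emph{critical cone}. We assume \emph{strict complementarity},
$\mu^*\in\operatorname{ri}(-\NK(y^*))$, as well as nondegeneracy, the
second-order sufficient condition (SOSC) and $C^2$-cone reducibility. The last
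three are defined in Appendix~\ref{app:prelim}. Reducibility describes $\K$ near
$y^*$ as $\Xi^{-1}(D)$, where $D$ is a pointed cone and $\Xi(y^*)=0$. We fix any
such $\Xi$ and $D$.

Derivatives written without arguments, such as $\nabla_zG_\theta$ and
$\nabla^2_{zz}\Lag_\theta$, are evaluated at $(z^*,\mu^*,\nu^*)$ and the
displayed parameter. The prefix $\dd$ denotes the derivative at $\theta_0$ in a
direction $\dd\theta$. In particular, $\dd y^*$ is the differential of
$y^*(\theta)=G_\theta(z^*(\theta))$.

\section{First-Order Equivalent Reduction}

The following is Theorem~4.1 of \citet{dopt}, with the compatible pair
$(C_\theta^*,H^*)$ from their proof written out and with part (a) made explicit.
We prove it in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:assumptions}, there is a unique
$\lambda^*$ with $\mu^*=\Xi'(y^*)^T\lambda^*$. Define
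\begin{gather*}
C_\theta^*=\Xi'(G_\theta(z^*)),\qquad C^*=C^*_{\theta_0},\qquad
H^*=\textstyle\sum_i\lambda_i^*\nabla^2\Xi_i(y^*),\\
Q_\theta=\nabla^2_{zz}\Lag_\theta-\nabla_zG_\theta^TH^*\nabla_zG_\theta,\qquad
\rho_{\theta_0}=\nabla^2_{z\theta}\Lag_{\theta_0}
-\nabla_zG_{\theta_0}^TH^*\nabla_\theta G_{\theta_0},
\end{gather*}
and, with $\bar z=z-z^*$, consider
\begin{equation}
\begin{aligned}
\min_z\quad&\nabla_zf_\theta^T\bar z+\tfrac12\bar z^TQ_\theta\bar z\\
\text{\upshape s.t.}\quad
&C_\theta^*\bigl(G_\theta(z^*)-y^*+\nabla_zG_\theta\bar z\bigr)=0,\qquad
h_\theta(z^*)+\nabla_zh_\theta\bar z=0.
\end{aligned}
\tag{P2}\label{P2}
\end{equation}
\begin{enumerate}
\item[(a)] For $\theta$ near $\theta_0$, Problems \eqref{P1} and \eqref{P2} have
unique primal--dual solutions $(z^*(\theta),\mu^*(\theta),\nu^*(\theta))$ and
$(\hat z(\theta),\hat\mu(\theta),\hat\nu(\theta))$. The first is $C^1$, and the
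second is differentiable at $\theta_0$.

\item[(b)] $H^*$ is symmetric, $C_\theta^*$ is $C^1$ with full row rank near
$\theta_0$, and $\ker C^*=\CK(y^*)$. For every $\dd\theta$,
\begin{equation}\label{eq:compatible}
\dd\mu^*-H^*\dd y^*\in\CK(y^*)^\perp,\qquad
(\dd C_\theta^*)^T\lambda^*=H^*\nabla_\theta G_{\theta_0}\dd\theta.
\end{equation}

\item[(c)] The two problems are first-order equivalent at $\theta_0$:
\begin{align*}
z^*&=\hat z(\theta_0),&\mu^*&=C^{*T}\hat\mu(\theta_0),&
\nu^*&=\hat\nu(\theta_0),\\
\dd z^*&=\dd\hat z,&\dd\mu^*&=H^*\dd y^*+C^{*T}\dd\hat\mu,&
\dd\nu^*&=\dd\hat\nu.
\end{align*}
The reduced differential is the unique solution of
\begin{equation}\label{eq:system}
\begin{bmatrix}
Q_{\theta_0}&-\nabla_zG_{\theta_0}^TC^{*T}&-\nabla_zh_{\theta_0}^T\\
-C^*\nabla_zG_{\theta_0}&0&0\\
-\nabla_zh_{\theta_0}&0&0
\end{bmatrix}
\begin{bmatrix}\dd\hat z\\ \dd\hat\mu\\ \dd\hat\nu\end{bmatrix}
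=
\begin{bmatrix}-\rho_{\theta_0}\\ C^*\nabla_\theta G_{\theta_0}\\
\nabla_\theta h_{\theta_0}\end{bmatrix}\dd\theta.
\end{equation}
\end{enumerate}
\end{theorem}

The idea is as follows. Let $F(w,\theta)=0$ be the Lagrange equations for
minimizing $f_\theta$ subject to $\Xi\circ G_\theta=0$ and $h_\theta=0$, where
$w$ collects $z$ and the multipliers. Let $w^*$ be the reference zero and
$M=\nabla_wF(w^*,\theta_0)$. In these coordinates the solutions of \eqref{P1}
and \eqref{P2} both equal
\[
w^*-M^{-1}F(w^*,\theta)+o(\|\theta-\theta_0\|).
\]
For \eqref{P1} this comes from the implicit function theorem. For \eqref{P2} it
comes from rearranging a linear system.

\paragraph{Remarks.}
(\textit{i}) Under the stated smoothness, $Q_\theta$ need only be continuous in
$\theta$. The proof never differentiates it.
(\textit{ii}) The pair $(C_\theta^*,H^*)$ need not come from a reduction map.
Appendix~\ref{app:other} extends (c) to every pair that satisfies (b) and for
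which \eqref{P2} has a unique minimizer at $\theta_0$.

\section{Applications to NLP, QP, SOCP, and SDP}

Each pair used in Section~5 of \citet{dopt} arises from a standard choice of
$\Xi$, so Theorem~\ref{thm:main} also gives their explicit reductions. For a
product of cones, take the product of the reduction maps.

\paragraph{Nonlinear and quadratic programs.}
For $\K=\R^m_-$ with active set $J$, take $\Xi(y)=y_J$ and $D=\R^J_-$. Then
$C_\theta^*$ selects the active coordinates and $H^*=0$.

\paragraph{Second-order cone programs.}
Let $\K=\{\phi\le0\}$ with $\phi(x,t)=\|x\|-t$. An inactive block contributes
nothing. At the apex, take $\Xi$ to be the identity and $D=\K$, so that
$C_\theta^*=I$ and $H^*=0$. At any other boundary point, take $\Xi=\phi$ and
$D=\R_-$. The last coordinate of $\mu^*=\lambda^*\nabla\phi(y^*)$ is
$s^*=-\lambda^*$, so
\[
C_\theta^*=\nabla\phi(G_\theta(z^*))^T,\qquad H^*=-s^*\nabla^2\phi(y^*).
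\]

\paragraph{Semidefinite programs.}
For the constraint $Z\succeq0$ with multiplier $S^*$, choose an orthonormal basis
in which $Z^*=\diag(0,\Lambda)$ with $\Lambda\succ0$. Where $Z_{11}\succ0$, the
matrix $Z$ is positive semidefinite exactly when its Schur complement
$\Xi(Z)=Z_{00}-Z_{01}Z_{11}^{-1}Z_{01}^T$ is. For symmetric $V$,
\[
\Xi(Z^*+V)=V_{00}-V_{01}\Lambda^{-1}V_{01}^T+O(\|V\|^3).
\]
Hence $C_\theta^*V=V_{00}$, $S^*=\diag(\lambda^*,0)$ and
$\langle V,H^*V\rangle=-2\operatorname{tr}(S^*VZ^{*\dagger}V)$. In vectorized
form, $H^*=-(Z^{*\dagger}\otimes S^*+S^*\otimes Z^{*\dagger})$.

\section{Conclusion}

The dOPT reduction preserves derivatives because it is, to first order, a Newton
step for a smooth equation solved by the conic optimum. The proof depends on
strict complementarity, which keeps the reduced multiplier inside the dual cone
as the parameter moves. Without it the solution map need not be differentiable.

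\appendix

\section{Preliminaries}\label{app:prelim}

The three remaining hypotheses are those of \citet{dopt}. They are imposed only
at the reference solution, and we omit the subscript $\theta_0$.

\begin{definition}[Nondegeneracy]
$\nabla_zh$ is onto, and $\nabla_zG\,(\ker\nabla_zh)+\lin\TK(y^*)=\R^m$, where
$\lin E=E\cap(-E)$.
\end{definition}

\begin{definition}[SOSC]
For every $u\ne0$ with $\nabla_zh\,u=0$ and $v:=\nabla_zG\,u\in\CK(y^*)$,
\[
u^T\nabla^2_{zz}\Lag\,u>\sup\{-\mu^{*T}p:\ p\in\TK^2(y^*,v)\},
\]
where $\TK^2(y,v)=\{p:\operatorname{dist}(y+tv+\frac12t^2p,\K)=o(t^2)
\text{ as }t\downarrow0\}$.
\end{definition}

\begin{definition}[$C^2$-cone reducibility]
There are an open set $U\ni y^*$, a pointed closed convex cone $D\subseteq\R^r$
and a $C^2$ map $\Xi:U\to\R^r$ such that $\Xi(y^*)=0$, $\Xi'(y^*)$ is onto, and
$\K\cap U=\Xi^{-1}(D)$. The case $r=0$ is allowed.
\end{definition}

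We use two elementary facts. First, $D^*$ has nonempty interior because $D$ is
closed and pointed, and
\begin{equation}\label{eq:interior}
\lambda\in\intr D^*,\quad q\in D,\quad\lambda^Tq\le0
\qquad\Longrightarrow\qquad q=0,
\end{equation}
since $(\lambda-\varepsilon q)^Tq\ge0$ for small $\varepsilon>0$.

Second, call a pair of matrices $(Q,A)$, with $Q$ symmetric, \emph{regular} if
$A$ is onto and $Q$ is positive definite on $\ker A$. Regularity survives small
perturbations: surjectivity does, and the second condition says that
$\max\{u^TQu,\|Au\|\}>0$ on the compact unit sphere. For a regular pair, the KKT
matrix $\left[\begin{smallmatrix}Q&-A^T\\-A&0\end{smallmatrix}\right]$ is
invertible. Indeed, $Qu=A^T\eta$ and $Au=0$ give $u^TQu=0$, so $u=0$ and then
$\eta=0$.

\begin{lemma}\label{lem:curve}
Let $y\in U$ be such that $\Xi(y)=0$ and $C:=\Xi'(y)$ is onto. Then
\[
\TK(y)=\{v:Cv\in D\},\qquad -\NK(y)=C^TD^*,
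\]
and for each $v\in\TK(y)$ there is $p\in\TK^2(y,v)$ with $Cp=-\Xi''(y)[v,v]$.
\end{lemma}

\begin{proof}
If $x\in\K$, convexity gives $t^{-1}\Xi(y+t(x-y))\in D$ for small $t>0$. Hence
$C(x-y)\in D$, and so $C\TK(y)\subseteq D$.

Conversely, let $Cv\in D$. The $C^2$ map $(t,a)\mapsto\Xi(y+tv+C^Ta)-tCv$
vanishes at $(0,0)$. There its $t$-derivative is $0$ and its $a$-derivative
$CC^T$ is invertible. The implicit function theorem gives a $C^2$ function
$a(t)$ with $a(0)=a'(0)=0$ such that the curve $\gamma(t)=y+tv+C^Ta(t)$ satisfies
\[
\Xi(\gamma(t))=tCv.
\]
Thus $\gamma(t)\in\K$ for small $t\ge0$, so $v=\gamma'(0)\in\TK(y)$ and
$p:=\gamma''(0)\in\TK^2(y,v)$. Differentiating the display twice gives
$Cp=-\Xi''(y)[v,v]$.

Finally, a vector in $\TK(y)^*$ annihilates the subspace
$\ker C\subseteq\TK(y)$, so it has the form $C^T\lambda$. Since $C\TK(y)=D$, we
have $C^T\lambda\in\TK(y)^*$ exactly when $\lambda\in D^*$.
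\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
We may assume that $h$ is absent. To see this, replace $G,\K,\mu,\Xi,D$ by
$(G,h)$, $\K\times\{0\}$, $(\mu,\nu)$, $\Xi\times\mathrm{id}$, $D\times\{0\}$.
The tangent, second-order tangent and critical sets gain a factor $\{0\}$ and the
normal cone gains a factor $\R^l$, so the hypotheses persist. The matrices become
$\diag(C_\theta^*,I)$ and $\diag(H^*,0)$, so the conclusions for the new problem
are the stated ones.

\medskip\noindent
\textbf{Step 1: the pair $(Q_{\theta_0},A_{\theta_0})$ is regular, where
$A_\theta:=C_\theta^*\nabla_zG_\theta$.}
Apply Lemma~\ref{lem:curve} at $y^*$. As $C^{*T}$ is injective,
$\mu^*=C^{*T}\lambda^*$ for a unique $\lambda^*$, and strict complementarity says
that $\lambda^*\in\intr D^*$. By \eqref{eq:interior},
\[
\CK(y^*)=\{v:C^*v\in D,\ \lambda^{*T}C^*v=0\}=\ker C^*.
\]
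Since $D$ is pointed, $C^*$ vanishes on $\lin\TK(y^*)$. Applying $C^*$ to the
nondegeneracy condition therefore shows that $A_{\theta_0}$ is onto. If
$0\ne u\in\ker A_{\theta_0}$, then $v=\nabla_zG_{\theta_0}u$ lies in $\CK(y^*)$.
With $p$ from the lemma, SOSC gives
\[
u^T\nabla^2_{zz}\Lag_{\theta_0}u>-\lambda^{*T}C^*p=v^TH^*v,
\]
which is $u^TQ_{\theta_0}u>0$.

\medskip\noindent
\textbf{Step 2: the solution of \eqref{P1} is a zero of a smooth map.}
Put $g_\theta=\Xi\circ G_\theta$ and
$\ell_\theta(z,\lambda)=f_\theta(z)-\lambda^Tg_\theta(z)$. For $w=(z,\lambda)$
near $w^*=(z^*,\lambda^*)$ and $\theta$ near $\theta_0$, let
\[
F(w,\theta)=\nabla_w\ell_\theta(w)=
\begin{bmatrix}
\nabla_z\Lag_\theta\bigl(z,\ \Xi'(G_\theta(z))^T\lambda\bigr)\\
-\Xi(G_\theta(z))
\end{bmatrix}.
\]
This map is $C^1$ and vanishes at $(w^*,\theta_0)$. At $(y^*,\lambda^*)$ the
product rule reads
\begin{equation}\label{eq:product}
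\dd\bigl(\Xi'(y)^T\lambda\bigr)=H^*\dd y+C^{*T}\dd\lambda.
\end{equation}
Hence $\nabla_wF(w^*,\theta_0)=M_{\theta_0}$ and
$\nabla_\theta F(w^*,\theta_0)=-B$, where
\[
M_\theta=\begin{bmatrix}Q_\theta&-A_\theta^T\\-A_\theta&0\end{bmatrix},\qquad
B=\begin{bmatrix}-\rho_{\theta_0}\\C^*\nabla_\theta G_{\theta_0}\end{bmatrix}.
\]
By Step~1, $M_{\theta_0}$ is invertible. The implicit function theorem gives a
$C^1$ branch $w(\theta)=(z(\theta),\lambda(\theta))$ of zeros of $F$, with
$w(\theta_0)=w^*$ and $\dd w=M_{\theta_0}^{-1}B\,\dd\theta$.

We check that this branch solves \eqref{P1}. Fix $\theta$ near $\theta_0$, drop
it from the notation, and put $y=G(z)$, so that $\Xi(y)=0$. By continuity,
$\Xi'(y)$ is onto, $\lambda\in\intr D^*$, and
$(\nabla^2_{zz}\ell(z,\lambda),\nabla g(z))$ is regular. Suppose that $z+u$ is
feasible and $f(z+u)\le f(z)$. By convexity the same holds for $z+tu$ with
$0<t<1$. So for small $t>0$,
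\[
g(z+tu)\in D,\qquad
\ell(z+tu,\lambda)\le f(z+tu)\le f(z)=\ell(z,\lambda).
\]
To first order in $t$, this gives $\nabla g(z)u\in D$ and
$\lambda^T\nabla g(z)u=\nabla f(z)^Tu\le0$, so $\nabla g(z)u=0$ by
\eqref{eq:interior}. To second order, since $\nabla_z\ell(z,\lambda)=0$, it gives
$u^T\nabla^2_{zz}\ell(z,\lambda)u\le0$. Regularity forces $u=0$. Thus the
feasible point $z$ is the unique minimizer.

By Lemma~\ref{lem:curve} at $y$, the multipliers at $z$ are the vectors
$\Xi'(y)^T\eta$ with $\eta\in D^*$ and $\nabla g(z)^T\eta=\nabla f(z)$. As
$\nabla g(z)$ is onto, $\eta=\lambda$ is the only such vector. Therefore
\eqref{P1} has the unique primal--dual solution
\begin{equation}\label{eq:solution}
z^*(\theta)=z(\theta),\qquad
\mu^*(\theta)=\Xi'(y^*(\theta))^T\lambda(\theta),
\end{equation}
and it is $C^1$.

\medskip\noindent
\textbf{Step 3: the solution of \eqref{P2} is a Newton step.}
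For $\theta$ near $\theta_0$ the pair $(Q_\theta,A_\theta)$ is regular. So
\eqref{P2} minimizes a strictly convex quadratic over a nonempty affine space,
and it has a unique primal--dual solution $\hat w=(\hat z,\hat\mu)$. Writing
$y_\theta=G_\theta(z^*)$, its KKT equations are
\begin{equation}\label{eq:newton}
M_\theta(\hat w-w^*)=-b_\theta,\qquad
b_\theta=\begin{bmatrix}\nabla_zf_\theta-A_\theta^T\lambda^*\\
-C_\theta^*(y_\theta-y^*)\end{bmatrix}.
\end{equation}
The first blocks of $b_\theta$ and $F(w^*,\theta)$ are equal. The second blocks
differ by $\Xi(y_\theta)+\Xi'(y_\theta)(y^*-y_\theta)$, which is
$O(\|\theta-\theta_0\|^2)$ by Taylor's formula, since $\Xi(y^*)=0$. As
$M_\theta^{-1}$ is continuous,
\begin{align*}
\hat w(\theta)
&=w^*-M_\theta^{-1}\bigl(F(w^*,\theta)+O(\|\theta-\theta_0\|^2)\bigr)\\
&=w^*+M_{\theta_0}^{-1}B(\theta-\theta_0)+o(\|\theta-\theta_0\|).
\end{align*}
Hence $\hat w(\theta_0)=w^*$ and
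$\dd\hat w=M_{\theta_0}^{-1}B\,\dd\theta=\dd w$. This completes (a) and proves
\eqref{eq:system}. Applying \eqref{eq:product} to \eqref{eq:solution} gives
$\dd\mu^*=H^*\dd y^*+C^{*T}\dd\hat\mu$, which completes (c).

The first relation in \eqref{eq:compatible} follows because the range of $C^{*T}$
is $\CK(y^*)^\perp$. The second is \eqref{eq:product} with $y=y_\theta$ and
$\lambda=\lambda^*$. The rest of (b) is Step~1 and the definitions.
\end{proof}

\subsection{Other Compatible Pairs}\label{app:other}

This subsection justifies Remark (\textit{ii}) and is not needed for
Theorem~\ref{thm:main}. Let $(C_\theta^*,H^*)$ now be any pair with the
properties in (b), where $\lambda^*$ is defined by $\mu^*=C^{*T}\lambda^*$.
Suppose that the resulting problem \eqref{P2} has a unique minimizer at
$\theta_0$. Absorb $h$ as before, and form $A_\theta$, $M_\theta$, $B$ and $w^*$
from the new pair.

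The new $C^*$ differs from $\Xi'(y^*)$ by an invertible left factor, so
$A_{\theta_0}$ is onto. Uniqueness of the minimizer makes $Q_{\theta_0}$ positive
definite on $\ker A_{\theta_0}$. Thus \eqref{eq:newton} again determines
$\hat w$ near $\theta_0$. We have $b_{\theta_0}=0$, and the second relation in
\eqref{eq:compatible} gives $\dd b=-B\,\dd\theta$. So $\hat w(\theta_0)=w^*$ and
$M_{\theta_0}\dd\hat w=B\,\dd\theta$.

By the first relation, $\dd\mu^*=H^*\dd y^*+C^{*T}\xi$ for some $\xi$.
Differentiating $\nabla_z\Lag_\theta(z^*(\theta),\mu^*(\theta))=0$ and
$\Xi(y^*(\theta))=0$ shows that $(\dd z^*,\xi)$ solves the same invertible
system. Hence $(\dd z^*,\xi)=\dd\hat w$, which is (c).

\paragraph{Example.}
Neither the second relation in \eqref{eq:compatible} nor uniqueness can be
dropped from this extension. Minimize $z_2$ over $z\in\R^2$, with
$G_\theta(z)=(z-\theta,1)$ in the second-order cone and $\theta_0=0\in\R^2$. The
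standing assumptions hold, $z^*(\theta)=\theta-(0,1)$, and
$\dd y^*=\dd\mu^*=0$. Freeze $C_\theta^*=(0,1,1)$. With $H^*=-\diag(1,0,0)$, the
only condition that fails is the second relation, and \eqref{P2} returns
$\hat z_1(\theta)=0$ instead of $\theta_1$. With $H^*=0$, all of (b) holds, but
\eqref{P2} has a line of minimizers.

\end{document}
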